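# Indexability of Regenerative Loads and of Two Classes of Time-Varying Loads in Demand Response

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An index policy for demand response requires each load to be indexable. Taylor and Mathieu proved indexability for time-invariant, two-state Markov loads whose transition probabilities satisfy four inequalities. We prove it, for every discount factor and with an explicit index, whenever a dispatch either succeeds or fails and the load's subsequent evolution depends on the past only through that outcome. The dynamics between dispatches are arbitrary. With three or more outcomes whose rewards are not all equal, the corresponding guarantee holds exactly for discount factors up to 1/2.**

**We also treat nonnegatively correlated two-state loads driven by an arbitrary observed exogenous process. They are indexable if dispatch does not affect their transitions, or if their probabilities are ordered so that a fixed level separates dispatched loads from rested ones. A matching counterexample determines which Taylor–Mathieu loads, among those that can lose availability while resting, remain indexable for all discount factors under every time-varying acceleration of their recovery.**

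## I. INTRODUCTION

A load manager usually finds out whether an electric load can curtail only by dispatching it. Each dispatch therefore buys capacity and information, and it also changes what the load can do next. Taylor and Mathieu [1] modeled this as a restless bandit [2]. Their main theorem states that each load is *indexable*, so that it can be given a scalar priority computed independently of the other loads.

That theorem assumes that availability is a two-state Markov chain, that four inequalities hold among the transition probabilities, and that these probabilities never change. Real loads depart from these assumptions. The availability of an air conditioner depends on a hidden temperature, may oscillate after a curtailment, and varies with the weather. Which of the assumptions does indexability actually need?

For two-state chains, indexability was proved in [3], [4] when actions do not affect transitions. Action-dependent transitions are treated in [5], provided that threshold policies are optimal, and a reset model is solved in [6]. The closest non-Markov model is that of Liu, Weber, and Zhao [7], in which availability depends on the last observation and its age, subject to monotonicity conditions. Arms that restart from a single distribution are known to be indexable [8], [9], but there the outcome of an activation has no bearing on the future. With more hidden states, indexability holds for discount factors up to 1/2 [10] and under further conditions on three-state chains [11], and it can fail [12]. Changing environments have been approached through asymptotic analysis [13] and dual decomposition [14], and finite horizons with fixed transition probabilities are considered in [15]. We know of no earlier indexability theorem for either of the two models below.

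We establish the following.

- Every *regenerative* load, meaning one that is restarted by the binary outcome of a dispatch, is indexable and has an explicit index (Theorem 1). This contains the theorem of [1] and removes its inequalities and its two-state Markov assumption. No monotonicity or threshold structure is required.
- Two classes of two-state loads are indexable in every observed exogenous environment (Theorem 2). The first allows all four transition probabilities to vary over an open set. The second extends the nonnegatively correlated case of [3], [4].
- The restriction to two outcomes is sharp for every discount factor above 1/2 (Theorem 3). The separation condition defining the first time-varying class is sharp for accelerated versions of the loads of [1] that can lose availability while resting (Theorem 4).

Section II sets up the models. Section III proves indexability and gives the policy, Section IV proves the two converse results, and Section V lists questions that remain.

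## II. LOAD MODELING

There are $n$ loads with fixed capacities $c_i>0$. At stage $t$, load $i$ is available if $x_i(t)=1$ and unavailable if $x_i(t)=0$. It is *active*, or dispatched, if $u_i(t)=1$, and *passive* if $u_i(t)=0$. A dispatch reveals $x_i(t)$, and we call it a success if $x_i(t)=1$. The manager dispatches $m$ loads per stage to maximize

$$
\mathbb E\sum_{t=0}^\infty\alpha^t\sum_{i=1}^n c_iu_i(t)x_i(t),\qquad 0\le\alpha<1 .
$$

We describe one load and omit its subscript.

In [1], an active load is available at the next stage with probability $\psi$ after a failure and $\gamma$ after a success. A passive load is next available with probability $\rho$ if it is now unavailable and $\beta$ if it is now available. The belief $y$, which is the conditional probability of availability, thus moves to $\psi$ or $\gamma$ after a dispatch. Otherwise it moves to

$$
\phi y=\rho+(\beta-\rho)y .
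$$

With $\chi=\rho/(1-\beta+\rho)$ denoting the fixed point of $\phi$, the assumptions of [1] are

$$
\psi\le\gamma,\qquad \psi\le\rho,\qquad \rho<\beta,\qquad \gamma\le\chi. \tag{1}
$$

We generalize this model in two ways. Throughout, state spaces are standard Borel and all data are measurable.

*Definition 1 (Regenerative load):* A regenerative load has an information state $s\in\mathcal S$, known to the manager, and is available with probability $p(s)$. When the load is passive, $s$ moves according to a Markov kernel $P$. When it is dispatched and $x=j$ is observed, the next state is drawn from a distribution $\mu_j$, $j\in\{0,1\}$. The space $\mathcal S$, the function $p:\mathcal S\to[0,1]$, and $P,\mu_0,\mu_1$ are arbitrary.

*Remark 1 (Examples):* The model of [1] has $s=y=p(s)$, with $P$ given by $\phi$ and $\mu_0,\mu_1$ concentrated at $\psi,\gamma$.

A load may instead be described by two arbitrary *recovery curves*. Here $q_j(k)$ is the probability of availability after a dispatch with outcome $j$ followed by $k$ passive stages, and $s=(j,k)$.

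A load may also have a hidden physical state, such as a temperature, that is metered with noise while the load is passive. If dispatch redraws the physical state from a law determined by the outcome, then the load is regenerative, and $s$ is the conditional distribution of the physical state.

Dispatching a load does not restart the weather, so external influences require a second model.

*Definition 2 (Time-varying load):* Let $z(t)$ be an observed Markov process that is unaffected by the loads and the manager. A time-varying load is a two-state load whose transition probabilities are $\psi(z),\gamma(z),\rho(z),\beta(z)$ when $z(t)=z$. Its transition is conditionally independent of $z(t+1)$. Its information state is $s=(y,z)$, and its passive belief map is denoted $\phi_z$.

The environment $z(t)$ may include the clock and its own past. Definition 2 therefore covers deterministic schedules and non-Markov environments.

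## III. INDEX POLICY

### A. Restless bandit relaxation

Whittle's relaxation [2] asks only that the expected discounted number of dispatches equal $m/(1-\alpha)$. Attaching a multiplier $\theta$ to this constraint separates the loads. We set $c=1$ and treat $\theta$ as a charge per dispatch. This differs from the subsidy for passivity used in [1] only by the additive constant $\theta/(1-\alpha)$.

Let $J^a(s,\theta)$ and $J^p(s,\theta)$ be the optimal values of $\mathbb E\sum_t\alpha^tu(t)(x(t)-\theta)$ when the first action is active and passive, respectively. Put

$$
J=\max\{J^a,J^p\},\qquad D=J^a-J^p .
$$

We use three standard facts about discounted problems with bounded rewards and finitely many actions [16]. The value $J$ is the unique bounded solution of the dynamic programming equation. Value iteration converges to it uniformly. Any stationary rule attaining the maximum is optimal.

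*Definition 3:* A load is *indexable* if the set $I(\theta)=\{s:D(s,\theta)\le0\}$ grows monotonically from $\emptyset$ to the whole state space as $\theta$ increases. It is *strictly indexable* with index $\theta^*(s)$ if

$$
\operatorname{sign}D(s,\theta)=\operatorname{sign}(\theta^*(s)-\theta)\quad\text{for all }s,\theta .
$$

Since $(-\theta)^+\le(1-\alpha)J(s,\theta)\le(1-\theta)^+$, the values of any two states differ by at most $1/(1-\alpha)$. Hence

$$
|D(s,\theta)+\theta|\le 1+\frac{\alpha}{1-\alpha}=\frac1{1-\alpha}. \tag{2}
$$

Thus $I(\theta)$ is always empty for very negative $\theta$ and is the whole space for large $\theta$. In particular, strict indexability implies indexability.

### B. Indexability of regenerative loads

Write $J_j(\theta)=\int J(s,\theta)\mu_j(ds)$. For a regenerative load,

$$
\begin{aligned}
J^p(s,\theta)&=\alpha PJ(s,\theta),\\
J^a(s,\theta)&=p(s)-\theta+\alpha\big(p(s)J_1(\theta)+(1-p(s))J_0(\theta)\big).
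\end{aligned}\tag{3}
$$

We will show that (3) is a rescaled version of a problem in which the load may be dispatched only once. Stopping problems have been used for arms with one restart distribution [8], [9], where it suffices to shift the charge. A second distribution changes the scale of the problem as well, and the main step is to show that the resulting change of charge is monotone.

Let $s_t$ be the Markov chain with kernel $P$. Let $\tau$ range over its stopping times, including $\tau=\infty$, with $\alpha^\infty=0$. Define

$$
V(s,\lambda)=\sup_{\tau\ge0}\mathbb E_s\big[\alpha^\tau(p(s_\tau)-\lambda)\big].
$$

This function satisfies

$$
V=\max\{p-\lambda,\ \alpha PV\}, \tag{4}
$$

and $\alpha PV$ is the same supremum restricted to $\tau\ge1$. Define also

$$
\Lambda(s)=\inf_{\tau\ge1}\frac{p(s)-\mathbb E_s[\alpha^\tau p(s_\tau)]}{1-\mathbb E_s[\alpha^\tau]} . \tag{5}
$$

This is a Gittins-type index of the passive chain, as in [8]. It lies in $[-\alpha/(1-\alpha),\,p(s)]$.

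*Lemma 1:* The quantity $p(s)-\lambda-\alpha PV(s,\lambda)$ has the sign of $\Lambda(s)-\lambda$.

*Proof:* Let $Q_\tau$ be the ratio in (5). The quantity equals

$$
\inf_{\tau\ge1}\,(1-\mathbb E_s[\alpha^\tau])(Q_\tau-\lambda).
$$

The first factor lies in $[1-\alpha,1]$. The infimum is therefore positive, zero, or negative exactly when $\inf_\tau Q_\tau-\lambda$ is. ■

Put $V_j(\lambda)=\int V(s,\lambda)\mu_j(ds)$, and define

$$
b(\lambda)=\frac1{1+\alpha V_0(\lambda)-\alpha V_1(\lambda)},\qquad
\Theta(\lambda)=b(\lambda)\big(\lambda+\alpha V_0(\lambda)\big). \tag{6}
$$

From $(-\lambda)^+\le V\le(1-\lambda)^+$ we get $|V_1-V_0|\le1$. Consequently

$$
\frac1{1+\alpha}\le b(\lambda)\le\frac1{1-\alpha}. \tag{7}
$$

*Lemma 2:* For every $s$ and every real $\lambda$,

$$
\begin{aligned}
J(s,\Theta(\lambda))&=b(\lambda)V(s,\lambda),\\
D(s,\Theta(\lambda))&=b(\lambda)\big(p(s)-\lambda-\alpha PV(s,\lambda)\big).
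\end{aligned}
$$

*Proof:* Set $\theta=\Theta(\lambda)$ and substitute $bV$ for $J$ on the right of (3). The passive expression becomes $b\,\alpha PV$. By (6), the active expression becomes

$$
p\big(1+\alpha b(V_1-V_0)\big)-\Theta+\alpha bV_0=b(p-\lambda).
$$

Because $b>0$, equation (4) shows that the larger of the two is $bV$. Thus $bV$ is a bounded solution of the dynamic programming equation, and so it equals $J$. Subtracting the two expressions gives $D$. ■

*Lemma 3:* $\Theta$ is a continuous, strictly increasing bijection of $\mathbb R$.

*Proof:* The function $V$ is 1-Lipschitz in $\lambda$, and the denominator in (6) is at least $1-\alpha$. Hence $\Theta$ is continuous.

Suppose that $\Theta(\lambda)=\theta$. Lemma 2 gives $J_j(\theta)=b(\lambda)V_j(\lambda)$, so (6) can be rewritten as

$$
b(\lambda)=1+\alpha\big(J_1(\theta)-J_0(\theta)\big),\qquad
b(\lambda)\lambda=\theta-\alpha J_0(\theta).
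$$

The right sides depend only on $\theta$, and $b(\lambda)\neq0$. Therefore $\theta$ determines $\lambda$, and $\Theta$ is injective.

A continuous injection of $\mathbb R$ into itself is strictly monotone. For $\lambda\ge1$ we have $V=0$ and $\Theta(\lambda)=\lambda$, so $\Theta$ is increasing and unbounded above. For $\lambda\le1$ we have $\lambda+\alpha V_0\le\alpha+(1-\alpha)\lambda$. Together with (7), this gives $\Theta(\lambda)\to-\infty$ as $\lambda\to-\infty$. ■

**Theorem 1:** For every $0\le\alpha<1$, every regenerative load is strictly indexable. Its index is

$$
\theta^*(s)=\frac{\Lambda(s)+\alpha V_0(\Lambda(s))}{1+\alpha V_0(\Lambda(s))-\alpha V_1(\Lambda(s))}. \tag{8}
$$

*Proof:* By Lemma 3, any charge can be written as $\theta=\Theta(\lambda)$. By Lemmas 1 and 2, $D(s,\theta)$ has the sign of $\Lambda(s)-\lambda$. Since $\Theta$ is strictly increasing, this is the sign of $\Theta(\Lambda(s))-\theta$. ■

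### C. Indexability of time-varying loads

Let $\mathbb E_z$ denote expectation over the next environment $z'$, and suppress $\theta$. For a time-varying load,

$$
\begin{aligned}
J^p(y,z)&=\alpha\,\mathbb E_zJ(\phi_zy,z'),\\
J^a(y,z)&=y-\theta+\alpha\,\mathbb E_z\big[yJ(\gamma(z),z')+(1-y)J(\psi(z),z')\big].
\end{aligned}\tag{9}
$$

The values that follow a dispatch now depend on $z$, so the preceding rescaling is not available. We assume nonnegative correlation, meaning $\rho(z)\le\beta(z)$ for all $z$, and consider two classes.

**(A) Separated loads.** There are constants $\underline y\in[0,1)$ and $\ell$ such that

$$
\underline y\le\psi(z)\le\gamma(z)\le\ell\le\phi_z\underline y\quad\text{for all }z .
$$

The belief space is $[\underline y,1]$, which both actions preserve. For $\underline y=0$, all beliefs are allowed and the condition reads $\psi(z)\le\gamma(z)\le\ell\le\rho(z)$.

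**(B) Undisturbed loads.** For all $z$, $\psi(z)=\rho(z)$ and $\gamma(z)=\beta(z)$. The belief space is $[0,1]$.

To treat the classes together, set $\kappa=0$ in class (A) and $\kappa=1$ in class (B).

*Lemma 4:* Suppose that $\kappa\theta<1$. If $D(y,z)>0$ and $y'\ge y$, then $D(y',z)>0$.

*Proof:* In class (A), let $g=\ell-\underline y$. Then $0\le\gamma(z)-\psi(z)\le g$. Since $\phi_z1\le1$ and $\phi_z\underline y\ge\ell$,

$$
0\le\beta(z)-\rho(z)\le\frac{1-\ell}{1-\underline y}\le1-g .
$$

Let $L=1/(1-\alpha g)$. Substitute on the right of (9) any bounded function that is nondecreasing and $L$-Lipschitz in $y$. The active expression is affine in $y$, with slope between $1$ and $1+\alpha gL=L$. The passive expression is nondecreasing, with Lipschitz constant at most $\alpha(1-g)L<1$. Their maximum is again nondecreasing and $L$-Lipschitz. By value iteration from zero, $J$ has these properties. The two slope bounds then show that $D$ increases with $y$.

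In class (B), value iteration shows that $J$ is convex in $y$. Hence $J^p$ is convex and, since $J^a$ is affine, $D$ is concave. Because $\gamma(z)=\beta(z)$, we have $D(1,z)=1-\theta>0$. A concave function that is positive at $y$ and at $1$ is positive between them. ■

Indexability is often proved by showing that dispatching now increases the total number of dispatches [17]. We do this in class (A), but in class (B) we count only the failures. Accordingly, call a dispatch *counted* if $1-\kappa x(t)=1$. For a policy $\pi$, define

$$
X^\pi=\mathbb E^\pi\sum_{t\ge0}\alpha^tu(t)x(t),\qquad
R^\pi=\mathbb E^\pi\sum_{t\ge0}\alpha^tu(t)\big(1-\kappa x(t)\big).
$$

Fix the initial state $(y,z)$ and the charge $\theta$. Let $R^a$ and $R^p$ be the values of $R^\pi$ for the policies that begin actively and passively, respectively, and afterwards dispatch exactly when $D>0$.

The next proof tracks the order of two beliefs. Related order arguments appear for myopic sensing in [18] and for deterministic threshold orbits in [19].

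*Lemma 5:* If $\kappa\theta<1$, then $R^a-R^p\ge(1-\alpha)(1-\kappa y)$.

*Proof:* Run the two policies on copies $a$ and $p$ of the load, with the same path of the environment. In class (A), take independent uniform variables $U_t$ on $[0,1]$, shared by the copies. A copy dispatched at stage $t$ succeeds if $U_t$ is below its belief. In class (B), give the copies the same availability process $x(t)$, which is possible because actions do not affect it. Each copy forms its belief from the environment and its own observations, and so has the correct law.

Let $N(t)$ be the number of counted dispatches of copy $a$ before stage $t$, minus that of copy $p$. We claim that at every stage one of the following holds:

$$
N(t)=0\ \text{ and }\ y^a(t)\ge y^p(t),\qquad\text{or}\qquad N(t)=1\ \text{ and }\ y^p(t)\ge y^a(t). \tag{10}
$$

Call copy $a$ the *leader* in the first case and copy $p$ the leader in the second.

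At $t=0$ the first case holds, and only the leader is dispatched. At any later stage at which (10) holds, Lemma 4 shows that the other copy cannot be dispatched without the leader. The induction step therefore has three cases.

1) *Neither copy is dispatched.* Then $N$ is unchanged, and $\phi_z$ preserves the order of the beliefs.

2) *Both are dispatched.* In class (A), both dispatches are counted. The leader succeeds whenever the other copy does, and $\psi(z)\le\gamma(z)$, so the order is preserved. In class (B), the outcomes agree, so the counts increase equally and the new beliefs coincide. In both classes $N$ is unchanged.

3) *Only the leader is dispatched.* If the dispatch is not counted, it is a success in class (B). The leader's belief becomes $\beta(z)$, the largest value of $\phi_z$, and $N$ is unchanged. If the dispatch is counted, $N$ switches between $0$ and $1$. In class (A), the old leader's belief is then at most $\ell$ and the other belief is at least $\ell$. In class (B), the old leader's belief is $\rho(z)$, the smallest value of $\phi_z$. In both classes the order reverses, as (10) requires.

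This proves (10). Summation by parts gives

$$
R^a-R^p=\mathbb E\sum_{t\ge0}\alpha^t\big(N(t+1)-N(t)\big)
=(1-\alpha)\,\mathbb E\sum_{t\ge0}\alpha^tN(t+1).
$$

Every term of the last sum is nonnegative, and $\mathbb EN(1)=1-\kappa y$. ■

**Theorem 2:** Let a time-varying load satisfy $\rho(z)\le\beta(z)$ for all $z$ and belong to class (A) or (B). Then it is strictly indexable on the stated belief space, for every environment process and every $0\le\alpha<1$.

*Proof:* Fix $(y,z)$. For $\kappa\theta<1$, put $\omega=\theta/(1-\kappa\theta)$, which is continuous and strictly increasing in $\theta$. The identity

$$
x-\theta=(1-\kappa\theta)\big(x-\omega(1-\kappa x)\big)
$$

shows that $J^a/(1-\kappa\theta)$ is the supremum of $X^\pi-\omega R^\pi$ over policies that begin actively. It is thus a convex, Lipschitz function of $\omega$. The policy defining $R^a$ attains the supremum, so the derivative is $-R^a$ wherever it exists. The same statements hold for $J^p$ and $R^p$.

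It follows that $D/(1-\kappa\theta)$ is absolutely continuous in $\omega$. By Lemma 5,

$$
\frac{d}{d\omega}\,\frac{D}{1-\kappa\theta}\le-(1-\alpha)(1-\kappa y)\quad\text{almost everywhere.} \tag{11}
$$

In class (A), $\omega=\theta$, so $D$ is continuous and strictly decreasing on $\mathbb R$. By (2), it has exactly one zero.

In class (B), if $y=1$, then $D=1-\theta$. If $y<1$, then (11) shows that $D/(1-\theta)$ is strictly decreasing for $\theta<1$. For $\theta\ge1$ we have $J=0$, and hence $D=y-\theta<0$. Finally, $D$ is continuous in $\theta$ and is positive for very negative $\theta$ by (2). It therefore has exactly one zero, and it is positive before that zero and negative after it. ■

### D. Policy

With subscripts and capacities restored, the manager proceeds as follows at each stage.

1) Evaluate $c_i\theta_i^*(s_i)$ for every load. For a regenerative load, use (8). For a load covered by Theorem 2, bisect on the sign of $D$ over the interval $|\theta|\le1/(1-\alpha)$ given by (2).

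2) Activate $m$ loads of highest index.

3) Record their outcomes and update all information states.

For the recovery curves of Remark 1, the ingredients of (8) are

$$
\Lambda(j,k)=\inf_{h\ge1}\frac{q_j(k)-\alpha^hq_j(k+h)}{1-\alpha^h},\qquad
V_j(\lambda)=\sup_{h\ge0}\alpha^h\big(q_j(h)-\lambda\big)^+ .
$$

If the curves are constant from age $H$ onward, both expressions are monotone in $h$ once that age is reached. An index can then be evaluated exactly in $O(H)$ arithmetic operations.

For the two-state model with any $(\psi,\gamma,\rho,\beta)\in[0,1]^4$, the ratio in (5) at $\tau=h$ is

$$
y-\frac{\alpha^h}{1-\alpha^h}(\phi y-y)\sum_{k=0}^{h-1}(\beta-\rho)^k .
$$

The sum lies in $[0,h]$, and $h\alpha^h/(1-\alpha^h)\le\alpha/(1-\alpha)$. The infimum is therefore attained at $\tau=1$ or $\tau=\infty$, which gives

$$
\Lambda(y)=y-\frac\alpha{1-\alpha}(\phi y-y)^+ .
$$

This function is strictly increasing. By Lemma 1, at $\lambda=\Lambda(y)$ it is optimal to stop as soon as the belief is at least $y$. Let $\tau_1$ and $\tau_2$ be the first $k\ge0$ with $\phi^k\psi\ge y$ and $\phi^k\gamma\ge y$, respectively. Then

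$$
V_0=\alpha^{\tau_1}\big(\phi^{\tau_1}\psi-\Lambda(y)\big),\qquad
V_1=\alpha^{\tau_2}\big(\phi^{\tau_2}\gamma-\Lambda(y)\big),
$$

where a value is zero if the corresponding time is infinite. Under (1), substitution into (8) recovers both branches of the index in [1].

*Remark 2 (Identical loads):* Since $\Theta$ is increasing, identical regenerative loads are ranked by $\Lambda$, which does not involve $\mu_0$ or $\mu_1$. In contrast to [1], this ranking need not be myopic. For $\alpha=0.9$, a load whose availability is about to rise from $0.6$ to $0.9$ has $\Lambda\le-2.1$. It ranks below a load whose availability is $0.5$ and will never be higher while it rests, for which $\Lambda=0.5$.

## IV. DISCUSSION

We next examine whether the main hypotheses of the two theorems can be weakened.

### A. More than two outcomes

A load might deliver several levels of curtailment. A *regenerative load with $K$ outcomes* is defined as in Definition 1, except that a dispatch produces an outcome $j\in\{0,\dots,K-1\}$ with state-dependent probabilities. Outcome $j$ pays $r_j$ and restarts the load from $\mu_j$.

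Sufficiency of $\alpha\le1/2$ in the next theorem follows from a known argument (see [10]), which we repeat. The converse applies to every nonconstant list of three or more rewards.

**Theorem 3:** Fix $K$, real rewards $r_0,\dots,r_{K-1}$, and $0\le\alpha<1$. All regenerative loads with these data are indexable if and only if $K\le2$, or the rewards are all equal, or $\alpha\le1/2$.

*Proof:* If every reward equals $r$, then $J$ does not depend on the state and $D=r-\theta$. Otherwise, apply one increasing affine map to the rewards and the charge, so that the smallest reward is $0$ and the largest is $1$. Bound (2) then holds. The case $K=2$ is Theorem 1.

The value $J$ is nonincreasing in $\theta$, with Lipschitz constant $1/(1-\alpha)$. Thus $J^a$ decreases at rate at least $1$, while $J^p$ decreases at rate at most $\alpha/(1-\alpha)$. For $\alpha\le1/2$, it follows that $D$ is nonincreasing, and the load is indexable.

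Now let $K\ge3$ and $\alpha>1/2$. We use only three outcomes, labeled so that $0=r_0\le r_1\le r_2=1$. Choose $\varepsilon\in(0,1)$ small enough that

$$
M=\frac{\alpha}{1-\alpha(1-\varepsilon)}>1 .
$$

Put $\bar r=(1-\varepsilon)r_1+\varepsilon/2\in(0,1)$, and choose $0<\delta<\min\{1-\bar r,\ (M-1)\bar r/2\}$.

The load has states $s_0,s_1,s_2$. Passivity fixes $s_0$ and $s_1$ and sends $s_2$ to $s_1$. Outcome $1$ restarts the load at $s_1$, and outcomes $0$ and $2$ restart it at $s_0$. The outcome probabilities are as follows.

| State | Outcome 0 | Outcome 1 | Outcome 2 |
|---|---|---|---|
| $s_0$ | $1$ | $0$ | $0$ |
| $s_1$ | $\varepsilon/2$ | $1-\varepsilon$ | $\varepsilon/2$ |
| $s_2$ | $1-\bar r-\delta$ | $0$ | $\bar r+\delta$ |

For $0<\theta\le\bar r$, the dynamic programming equation gives $J(s_0)=0$ and $J(s_1)=(\bar r-\theta)/(1-\alpha(1-\varepsilon))$. Hence

$$
D(s_2,\theta)=\delta-(M-1)(\bar r-\theta).
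$$

This is negative at $\theta=\bar r/2$ and positive at $\theta=\bar r$, so the load is not indexable. ■

### B. Limits of time variation

One might hope that imposing (1) at every stage would preserve indexability. It does not, even if the only variation is that the load sometimes recovers faster than usual.

Fix a nominal load $(\psi,\gamma,\rho,\beta)$ with passive map $\phi$. An *accelerated version* of it is a time-varying load with the same $\psi$ and $\gamma$, and with

$$
\rho\le\rho(z)\le\beta(z),\qquad \beta\le\beta(z).
$$

Under (1), all beliefs after the first stage lie in $[\psi,1]$, and we use this interval as the belief space.

**Theorem 4:** Let the nominal load satisfy (1) and $\beta<1$. All of its accelerated versions are indexable for every $0\le\alpha<1$ if and only if

$$
\gamma\le\phi\psi. \tag{12}
$$

If (12) fails, there is a deterministic accelerated version that is not indexable for any $\alpha$ sufficiently close to $1$. This version satisfies (1) at every stage and differs from the nominal load at only three stages.

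*Proof:* If (12) holds, then $\gamma\le\phi\psi\le\phi_z\psi$. Every accelerated version is thus in class (A), with $\underline y=\psi$ and $\ell=\gamma$, and Theorem 2 applies.

Suppose that $\phi\psi<\gamma$. We take $z(t)=t$ and write $J_t,D_t$ for the functions at stage $t$. By (1), $\psi\le\phi\psi$ and $\gamma\le\phi\gamma\le\beta$. Choose $\eta>0$ so small that the map $\phi_1v=\phi v+\eta$ satisfies

$$
\phi_1\psi<\gamma<\phi_1\gamma,\qquad \bar\beta:=\beta+\eta<1 .
$$

Fix $w\in(\bar\beta,1)$ and three points $\xi_-<\xi_*<\xi_+$ in $(\phi_1\psi,\gamma)$. For $\varepsilon>0$, set

$$
y=w\,\frac{1+\varepsilon(\gamma-\xi_*)}{1+\varepsilon(\phi_1\gamma-\xi_*)}<w, \tag{13}
$$

and complete the schedule by

$$
\phi_0v=w+\varepsilon(v-y),\qquad \phi_2v=\bar\beta+\varepsilon v,\qquad \phi_t=\phi\quad(t\ge3).
$$

Take $\varepsilon$ small enough that $y>\bar\beta$, that $\phi_0$ and $\phi_2$ map $[0,1]$ into $[\bar\beta,1]$, and that

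$$
2\varepsilon<\min\{\bar\beta-\gamma,\ w-\bar\beta\}. \tag{14}
$$

The schedule is then an accelerated version satisfying (1) at each stage.

Consider the charge $\theta=\bar\beta+\varepsilon\xi$, where $\xi\in\{\xi_-,\xi_+\}$. We solve (9) backward in time.

*Stage 3.* From stage 4 onward, every reachable belief is at most $\beta<\theta$, so the value there is zero. Hence $J_3(v)=(v-\theta)^+$.

*Stage 2.* Every reachable belief satisfies $v\le\bar\beta<\theta$, and $J_3(\psi)=J_3(\gamma)=0$. Dispatch therefore has negative value, and

$$
J_2(v)=\alpha J_3(\phi_2v)=\alpha\varepsilon(v-\xi)^+ .
$$

*Stage 1.* Since $\psi<\xi<\gamma$,

$$
J_1^a(v)=v-\theta+\alpha^2\varepsilon v(\gamma-\xi),\qquad
J_1^p(v)=\alpha^2\varepsilon(\phi_1v-\xi)^+ .
$$

Their difference is within $2\varepsilon$ of $v-\bar\beta$. By (14), passivity is optimal at $\psi$ and $\gamma$, and activity is optimal at $w$. In particular, $J_1(\psi)=0$ and $J_1(\gamma)=\alpha^2\varepsilon(\phi_1\gamma-\xi)$.

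*Stage 0.* Since $\phi_0y=w$,

$$
D_0(y,\theta)=y-\theta+\alpha^3\varepsilon y(\phi_1\gamma-\xi)-\alpha(w-\theta)-\alpha^3\varepsilon w(\gamma-\xi).
$$

None of the chosen constants depends on $\alpha$. By (13), as $\alpha\to1$ the right side tends to

$$
y\big(1+\varepsilon(\phi_1\gamma-\xi)\big)-w\big(1+\varepsilon(\gamma-\xi)\big)=\varepsilon(w-y)(\xi-\xi_*).
$$

For all $\alpha$ close enough to $1$, passivity is therefore strictly optimal at the charge $\bar\beta+\varepsilon\xi_-$, while activity is strictly optimal at the larger charge $\bar\beta+\varepsilon\xi_+$. The load is not indexable. ■

Condition (12) says that a load that failed and then rested for one stage is at least as likely to be available as one that has just succeeded. It holds, for example, for the values $\psi=0.2$, $\gamma=0.3$, $\rho=0.2$, $\beta=0.8$ used in Fig. 1 of [1], where $\phi\psi=0.32$.

## V. CONCLUDING REMARKS

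When the binary outcome of a dispatch restarts a load, indexability requires no assumption on what happens between dispatches, and the index comes from a one-parameter family of stopping problems. Time variation is more delicate. Nonnegatively correlated loads that are separated or undisturbed remain indexable in every observed exogenous environment, but the inequalities of [1] alone do not suffice.

These results concern Whittle's relaxation with a constant charge. Dispatching exactly $m$ loads by index remains a heuristic for the original problem, and we claim no performance bound for it. We also have no closed form for the time-varying index. It would be useful to find one, to allow capacities to depend on the environment, and to determine the discount factor at which indexability can first fail when (12) is violated.
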